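# Learning of Finite Unions of Linear Term Trees from Equivalence and Membership Queries: One Unused Edge Label Suffices

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A linear term tree is an ordered tree pattern whose internal variables can be replaced independently with trees. Matsumoto, Shoudai, Uchida, Miyahara and Suzuki proved that, over an infinite set of edge labels, a union of $m$ linear term tree languages is exactly learnable with $m+1$ *Equivalence* queries and $2mn^2$ *Restricted Subset* queries, where $n$ bounds the size of counterexamples. In this paper, we remove both the *Restricted Subset* oracle and the infinite alphabet. For any alphabet and any target which leaves at least one label unused, our algorithm identifies the target in polynomial time with $m+1$ *Equivalence* queries and $O(mk\log(2n/k))$ *Membership* queries, where $k$ is the smaller of $n$ and the size of the largest target pattern. It does not know which label is unused, and its bounds do not depend on the alphabet. We then show that the unused label cannot be dispensed with. Over every finite alphabet, unions of just two linear term trees are not learnable in polynomial time from *Equivalence*, *Membership* and *Restricted Subset* queries.

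**key words:** exact learning, membership queries, finite union of tree pattern languages, finite alphabets

## 1. Introduction

Documents in markup languages are naturally modeled as ordered trees with labeled edges. A collection drawn from several sources usually follows several templates, and is therefore described by a union of tree patterns. Whether such a union can be learned from a teacher depends on the questions the teacher can answer. Classifying one document is a much lighter task than vouching for all documents that match a pattern. In this paper, we study how far the lighter kind of question suffices in Angluin's exact learning model [2].

Our patterns are *linear term trees*. These are ordered trees in which some parent-child pairs are edges with labels from an alphabet $\Lambda$, and the others are distinct variables. The language $L(t)$ consists of the trees obtained by replacing the variables of $t$ with trees. A target $\mathcal T_*$ is a set of $m$ linear term trees, and it represents the union of their languages.

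Matsumoto et al. [11, Theorem 1] identified every target with at most $m+1$ *Equivalence* queries and $2mn^2$ *Restricted Subset* queries, provided that $\Lambda$ is infinite. We strengthen this theorem in three respects at once, while keeping the number of *Equivalence* queries at $m+1$.

1. *Membership* queries replace *Restricted Subset* queries.
2. The alphabet may be finite. It is enough that one label, unknown to the learner, does not occur in the target.
3. The number of these queries is $O(mk\log(2n/k))$, and in particular $O(mn)$, with a constant independent of $\Lambda$.

If an unused label $c$ were known, a *Restricted Subset* query for $t$ could be simulated by turning the variables of $t$ into edges labeled $c$ and asking one *Membership* query. The difficulty is that a wrong choice of $c$ produces false "yes" answers, and all labels but one may be wrong choices.

Our algorithm deals with this in three steps. First, it generalizes a counterexample while changing the test label, so that all work later found to be wasted exposes a proportional number of labels of the target. Second, before a doubtful pattern enters the hypothesis, it secures two special positive examples for that pattern. Third, if the pattern is refuted, these examples yield two new patterns, which compensates for the *Equivalence* query spent on the refutation.

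We also prove that the remaining assumption cannot be dropped. For every finite $\Lambda$, learning unions of two linear term trees of size at most $k$ requires $2^{\Omega(k^{1/10})}$ queries or hypotheses of that size. The bound is unconditional. Unlike the negative result in [11, Theorem 2], it allows *Equivalence* queries that return counterexamples.

As related work, Arimura et al. [4] learned unions of $m$ first-order terms with $O(mn)$ *Equivalence* and $O(m^2n\max\{m,n\})$ *Membership* queries, under a condition on the function symbols. The idea of replacing a subset query with several *Membership* queries is theirs; see also Amoth et al. [1]. These patterns have variables only at leaves. Unions of gapped tree patterns [5] and of linear graph patterns [16] have been learned with subset queries, quadratically many per pattern. A single regular string pattern is learnable from one positive example with linearly many *Membership* queries [12]. Shuffle ideals are learnable with *Equivalence* queries and quadratically many *Membership* queries per generator [15].

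We take the generalization operations from [11]. We combine them with binary splitting from group testing [6], tree contraction [14], and backtracking as in computation with noisy answers [7]. Our hardness proof adapts the simulation of a union by one tree pattern due to Miklau and Suciu [13]. It also uses the device of making ill-formed queries uninformative, as in [3], and the gap between the randomized and nondeterministic communication complexities of equality [9].

Sect. 2 fixes the notation and the learning model. Sect. 3 presents the algorithm and its analysis. Sect. 4 proves the hardness results, and Sect. 5 concludes.

## 2. Preliminaries

This section recalls term trees and queries, following [11]. Logarithms have base 2.

### 2.1 Term Trees and Term Tree Languages

Let $\Lambda$ be a nonempty set of edge labels.

**Definition 1:** A *linear term tree* is a rooted ordered tree in which each parent-child pair is either an *edge* with a label in $\Lambda$ or a *variable*, all variables having distinct names. Edges and variables are both called *links*. The *size* $|t|$ is the number of vertices. A linear term tree without variables is called a *tree*.

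We omit the word "linear" from now on. We write $t\equiv t'$ for isomorphism up to the names of variables, and we identify isomorphic term trees.

A *substitution* $\theta$ binds variables to term trees with at least two vertices, each with a designated leaf. We call these the *bound trees*. To form $g\theta$, each bound variable of $g$ is removed, and its upper and lower ends are identified with the root and the designated leaf of its bound tree. The children of that root take the place of the variable in the sibling order. A variable that is left unchanged is regarded as bound to a single variable.

We write $t\preceq g$, and call $g$ a *generalization* of $t$, if $t\equiv g\theta$ for some $\theta$. It is *proper*, written $t\prec g$, if also $t\not\equiv g$. The relation $\preceq$ is a partial order. If $t\preceq g$, then $|g|\le |t|$ and every label of $g$ occurs in $t$.

**Definition 2:** The *language* $L(t)$ is the set of trees $T$ with $T\preceq t$. We say that $t$ *covers* these trees. For a set $S$ of term trees, $L(S)=\bigcup_{t\in S}L(t)$.

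For $c\in\Lambda$, let $t[c]$ be the tree obtained by turning every variable of $t$ into an edge labeled $c$. Let $t^c$ be the term tree obtained by turning every edge labeled $c$ into a variable. The next lemma is the argument of [11, Lemma 1].

**Lemma 1:** If $p$ covers $t[c]$ and $c$ does not occur in $p$, then $t\preceq p$.

*Proof.* Let $t[c]\equiv p\theta$. All edges labeled $c$ lie in bound trees. Turning those that came from variables of $t$ back into variables gives a substitution $\theta'$ with $t\equiv p\theta'$. □

**Proposition 1 ([18]):** For a tree $T$ and a term tree $t$, whether $T\in L(t)$ is decidable in polynomial time.

### 2.2 Learning Model

The target is a finite set $\mathcal T_*$ of term trees. We use the following queries, where $S$ is any finite set of term trees.

1. A *Membership* query $\mathit{Mem}(T)$ tells whether the tree $T$ is in $L(\mathcal T_*)$.
2. A *Restricted Subset* query tells whether $L(S)\subseteq L(\mathcal T_*)$. A *Subset* query also returns a tree in $L(S)-L(\mathcal T_*)$ when the answer is "no".
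3. An *Equivalence* query $\mathit{Equiv}(S)$ answers "yes" if $L(S)=L(\mathcal T_*)$. Otherwise it returns a *counterexample* from the symmetric difference.

Algorithms are deterministic. An algorithm *exactly identifies* $\mathcal T_*$ if it outputs a set $S$ with $L(S)=L(\mathcal T_*)$. It can list distinct labels of $\Lambda$ one after another, noticing when a finite $\Lambda$ is exhausted. Operations on labels have unit cost.

We call $t$ *admissible* if $t\preceq p$ for some $p\in\mathcal T_*$. Every generalization of an inadmissible term tree is inadmissible. We use the following two facts, of which the second is Lemma 1.

- **(A1)** If $\mathit{Mem}(t[c])$ is "no", then $t$ is inadmissible.
- **(A2)** If $t$ is inadmissible and $p\in\mathcal T_*$ covers $t[c]$, then $c$ occurs in $p$.

## 3. Learning Finite Unions of Term Tree Languages

Our main result is the following theorem. The algorithm is shown in Fig. 1. Its procedure ADD inserts one term tree into the hypothesis $H$ and may issue two *certificates* for it. These notions are defined after the theorem.

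**Theorem 1:** Let $\Lambda$ be finite or infinite, and let $\mathcal T_*$ be a set of $m$ term trees in which some label of $\Lambda$ does not occur. The algorithm LEARN exactly identifies $\mathcal T_*$ in time polynomial in $m$ and $n$, using at most $m+1$ *Equivalence* queries and $O(mk\log(2n/k))$ *Membership* queries. Here $n$ is the maximum size of counterexamples and $k=\min\{n,\max_{p\in\mathcal T_*}|p|\}$. The hidden constant is absolute, and the algorithm is given neither $m$, nor $k$, nor the unused label.

```
Algorithm LEARN
1  H := ∅;  B := ∅;  Cert := ∅;
2  while Equiv(H) returns a counterexample T do
3    if some h ∈ H covers T then
4      let (h,c) and (h,c') be the certificates of h;
5      delete h from H;  ADD(h[c]);  ADD(h[c']);
6    else
7      g := ADD(T);
8      if g covers a certificate (h,c) with h ∈ H − {g} then
9        let (h,c') be the other certificate of h;
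10       delete h from H;  ADD(h[c']);
11 output H;
```
**Fig. 1** The algorithm LEARN.

Throughout this section, $c_*$ denotes a label that does not occur in $\mathcal T_*$. It is used only in the analysis.

First, we describe how a tree is generalized. The *tour* of a term tree is the word produced by a left-to-right depth-first traversal, which writes $e$ when it descends a link $e$ and $\bar e$ when it ascends it. A *gap* is a place between two consecutive letters of the tour.

**Definition 3:** Two links $e,f$ form a *joinable pair* if the tour has a factor of one of the forms
$$e\,f\,w\,\bar f\,\bar e,\qquad e\,\bar e\,f\,w\,\bar f,\qquad f\,w\,\bar f\,e\,\bar e .$$
If both links are variables, their *merge* replaces this factor with $z\,w\,\bar z$, where $z$ is a new variable. The *relaxation* of an edge turns it into a variable. An *operation* is a merge or a relaxation, and $o(t)$ is the result of applying the operation $o$ to $t$.

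In the first form, $f$ is the only link directly below $e$. In the other two, $e$ leads to a leaf and $f$ is a neighboring sibling link. These are the three contractions of [11], and $t\prec o(t)$ always holds.

A merge replaces two factors, made only of letters of its own links, with one letter each. Hence operations on disjoint sets of links remain applicable after one another, and they commute.

A joinable pair $\{e,f\}$ has a gap between a letter of $e$ and a letter of $f$. We call any such gap a *gap of the pair*. It follows that each link lies in at most four joinable pairs, and that $t$ has fewer than $3|t|$ operations.

**Lemma 2:** Let $t\equiv g\theta$.

(i) If the links of an operation $o$ on $t$ lie in one bound tree, then $o(t)\preceq g$.

(ii) If $t\not\equiv g$, then such an operation exists.

*Proof.* (i) Let $b$ be the bound tree. Its tour is obtained from that of $t$ by erasing the other letters, so $o$ can be applied to $b$. Replacing $b$ with $o(b)$ in $\theta$ yields $o(t)$, provided that the designated leaf survives. This leaf disappears only if it is the lower end of $e$ in the second or third form. It is then a leaf of $t$, so the corresponding variable of $g$ ends in a leaf. In that case we may designate any leaf of $o(b)$.

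(ii) If a bound tree contains an edge, relax it. Otherwise some bound tree $b$ has at least two links, all of them variables. Apart from its root and its designated leaf, the vertices of $b$ have the same children in $b$ as in $t$. Also, consecutive siblings in $b$ are consecutive in $t$.

If $b$ has only one leaf, its first two links are joinable in $t$. Otherwise, take a leaf $v$ of $b$ that is not designated. If $v$ has a sibling in $b$, the link above $v$ is joinable with a neighboring sibling link. If not, it is joinable with the link above the parent of $v$. □

The procedure GENERALIZE in Fig. 2 asks yes/no *questions* about term trees. The intended meaning of a question is "is this term tree admissible?", but we must analyze the procedure under arbitrary answers. A merge is *blocked* if a gap of its pair is marked.

```
Procedure GENERALIZE(T)
1  t := T, with no gap marked;
2  TRY(the list of relaxations of all edges of t);
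3  while t has an unblocked merge do
4    TRY(a maximal list of unblocked merges with disjoint pairs);
5  return t;

Procedure TRY(A)                  (does nothing if A is empty)
1  let t' be the result of applying all operations in A to t;
2  if t' was not rejected before, and the question t' is answered yes
3    then t := t'; return;
4  reject t';
5  if |A| > 1 then halve A into A1, A2;  TRY(A1);  TRY(A2);
6  else the operation fails; if it is a merge, mark a gap of its pair;
```
**Fig. 2** Generalizing a tree. We call $t$ the *current* term tree.

Marks are carried along when $t$ changes. A marked gap separates letters of two different links, and these links are never merged with each other. Therefore no marked gap is ever destroyed.

**Lemma 3:** For arbitrary answers, GENERALIZE$(T)$ returns a term tree $h\succeq T$ with the following properties.

(i) Every proper generalization of $h$ is a generalization of a term tree that was answered "no".

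(ii) The number of questions is $O(|h|\log(2|T|/|h|))$.

*Proof.* Each round of the while-loop removes a link or marks a new gap, so the procedure halts. Clearly $T\preceq h$.

(i) By Lemma 2, it suffices to treat $o(h)$ for an operation $o$ on $h$. Suppose that $o$ is a relaxation. Then it failed at some current term tree $t_0$, so $o(t_0)$ was rejected. The later operations do not involve that edge, and hence $o(t_0)\preceq o(h)$.

Suppose that $o$ is a merge. Then it is blocked. The mark was placed when a merge $o_0$ of two variables $e_0,f_0$ failed at some $t_0$. The term tree $o(h)$ arises from $t_0$ by merges, in which $e_0$ and $f_0$ end up in the same variable. Undoing these merges gives $t_0\equiv o(h)\theta$ with $e_0,f_0$ in one bound tree. By Lemma 2(i), the rejected term tree $o_0(t_0)$ satisfies $o_0(t_0)\preceq o(h)$.

(ii) Put $\nu=|T|$ and $\kappa=|h|$. A failed relaxation leaves an edge in $h$, and a failed merge leaves a marked gap in $h$. Thus fewer than $\kappa$ relaxations and fewer than $2\kappa$ merges fail. Let $F<3\kappa$ be the total number of failures. The lists in lines 2 and 4 have total length at most $2\nu+2\kappa\le4\nu$.

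Consider one such list, with $a$ operations of which $f$ fail. Every recursive call that rejects its $t'$ contains a failure. Indeed, if all its operations succeeded, $t'$ would be accepted after having been rejected. So one question suffices if $f=0$.

If $f\ge1$, at most $\min\{2^j,f\}$ calls at depth $j$ split their list, and none does unless $2^j<a$. Summing over $j$ gives at most $f\log(8a/f)$ splitting calls, and hence at most $1+2f\log(8a/f)$ questions. By concavity of the logarithm, the second terms add up over all lists to at most
$$2F\log(32\nu/F)=O(\kappa\log(2\nu/\kappa)),$$
where the left side is read as 0 if $F=0$.

It remains to count the rounds. Suppose that a round starts with $d\ge160\kappa$ links. At least $d/2$ links have a lower end with at most one child, and each such link lies in a joinable pair. So there are at least $d/4$ joinable pairs. At most $4\kappa$ of them contain an edge, and at most $2\kappa$ have a marked gap. Each pair meets at most six others, so the list has length at least $(d/4-6\kappa)/7$. The number of successful merges is therefore at least
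$$\frac{d/4-6\kappa}{7}-2\kappa=\frac{d-80\kappa}{28}\ge\frac d{56}.$$
Thus there are $O(\log(2\nu/\kappa))$ such rounds. After them, at most $162\kappa$ rounds remain. □

Second, we introduce the positive examples that protect a doubtful hypothesis.

**Definition 4:** A label $c$ is *tight* for $h$ if $c$ does not occur in $h$, $h[c]\in L(\mathcal T_*)$, and $o(h)[c]\notin L(\mathcal T_*)$ for every operation $o$ on $h$.

The next lemma holds even when $c$ occurs in the target.

**Lemma 4:** If $c$ is tight for $h$, and an admissible term tree $g$ covers $h[c]$, then $g^c\equiv h$.

*Proof.* Let $h[c]\equiv g\theta$. Relax those edges labeled $c$ that lie in bound trees. The result is a term tree $t\equiv g\theta'$ with $t^c\equiv h$, and the bound trees of $\theta'$ have no edge labeled $c$.

Assume that $t\not\equiv g$. Lemma 2 gives an operation $o$ inside a bound tree of $\theta'$ such that $o(t)\preceq g$. It either merges two variables or relaxes an edge whose label is not $c$. Hence it is also an operation on $h$, and
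$$o(h)[c]\equiv o(t)[c]\in L(g)\subseteq L(\mathcal T_*).$$
This contradicts tightness. Therefore $g\equiv t$, and so $g^c\equiv h$. □

Third, we define ADD in Fig. 3. The global set $B$ collects labels that are known to occur in the target. The global set $\mathit{Cert}$ holds all *certificates* issued so far. A certificate is a pair $(h,c)$ with $c$ tight for $h$, and it stays in $\mathit{Cert}$ even after $h$ is deleted from $H$.

We say that $t$ *covers* the certificate $(h,c)$ if it covers $h[c]$. We say that $t$ *lies under* $(h,c)$ if $c$ occurs in $t$ and $t^c\equiv h$; in this case $t\prec h$. Finally, $t$ *respects* $\mathit{Cert}$ if it lies under every certificate that it covers.

ADD keeps a sequence $\alpha$ of answers for GENERALIZE. It also keeps a list $R$ of *records* $(t,c)$, each standing for a positive answer to $\mathit{Mem}(t[c])$. A label is *busy* if it is the second component of a record in $R$.

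```
Procedure ADD(T)
1  α := the empty sequence;  R := the empty list;
2  loop
3    let t be the current term tree of GENERALIZE(T) after the answers α;
4    if GENERALIZE(T) asks a further question t' then
5      if CHECK(t) = no then BACKTRACK(t)
6      else if t' does not respect Cert then append no to α
7      else append CHECK(t') to α;
8    else if CERTIFY(t) = no then BACKTRACK(t)
9    else H := H ∪ {t};  return t;

Procedure CHECK(t)
1  if all labels in Λ − B are busy then delete the oldest record of R;
2  let c be the first label in Λ − B that is not busy;
3  if Mem(t[c]) = no then return no;
4  append (t,c) to R;  return yes;

Procedure BACKTRACK(t)
1  for each record (t,c) in R, remove it and add c to B;
2  cut α after its last yes, and change that yes to no;

Procedure CERTIFY(h)
1  Y := ∅;  Z := ∅;
2  while |Z| < 2 do
3    repeat |h| times
4      if CHECK(h) = no then return no;
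5      if (h,c) ∈ R for all c ∈ Λ − B then Z := ∅; goto 8;
6    among the |h| labels just used, take a label c not occurring in h;
7    if c is tight for h then add c to Z else add c to Y;
8  add Y and all labels of h to B;
9  add (h,c) to Cert for each c ∈ Z;  return yes;
```
**Fig. 3** The procedure ADD and its subroutines.

The records in $R$ always have distinct labels outside $B$. CHECK deletes a record of $h$ during CERTIFY$(h)$ only if the condition in line 5 already holds, and the while-loop then ends. Hence the labels used in one call of CERTIFY are distinct. Since $h$ has fewer than $|h|$ edges, the label required in line 6 exists. Line 7 takes fewer than $3|h|$ *Membership* queries.

**Lemma 5:** A term tree lies under at most one certificate.

*Proof.* Suppose that $t$ lies under distinct certificates $(h,c)$ and $(h',c')$, the first issued no later than the second. Then $c\ne c'$, since otherwise $h\equiv t^c\equiv h'$. So $c'$ occurs in $t^c\equiv h$. If the two certificates were issued together, this contradicts line 6 of CERTIFY. Otherwise all labels of $h$ were already in $B$ when $c'$ was chosen from $\Lambda-B$, which is again a contradiction. □

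A call ADD$(T)$ is *legal* if $T\in L(\mathcal T_*)-L(H)$, $|T|\le n$, and every admissible term tree returned by an earlier call is still in $H$.

**Lemma 6:** Suppose that a call ADD$(T)$ and all earlier calls are legal. Then the following hold throughout the call.

1. Every term tree answered "no" in $\alpha$ is inadmissible.
2. Every label in $B$ occurs in a member of $\mathcal T_*$ of size at most $k$. In particular, $c_*\notin B$ and $|B|\le mk$.
3. CHECK never deletes a record of an inadmissible term tree.

Moreover, the call returns a term tree $g\succeq T$ with the following properties.

4. We have $|g|\le k$, and no proper generalization of $g$ is admissible. If $g$ is admissible, then $g\in\mathcal T_*$. Otherwise $g$ receives two certificates.
5. The term tree $g$ respects the earlier certificates, and so covers at most one of them. No earlier member of $H$ covers a certificate of $g$.

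*Proof.* (1) We claim that every admissible $t\succeq T$ respects the earlier certificates. If $t$ covers $(h,c)$, then $t^c\equiv h$ by Lemma 4. If $c$ did not occur in $t$, then $h\equiv t$ would be admissible. It would then be a member of $H$ covering $T$, contrary to legality. This proves the claim.

Thus the answers in line 6 of ADD are correct. All other "no" answers are correct by (A1). Note also that BACKTRACK$(t)$ is called only for inadmissible $t$. Since $T$ is admissible, $\alpha$ then contains a "yes".

By (1) and Lemma 3(i), whenever CERTIFY$(h)$ is called, no proper generalization of $h$ is admissible.

(2) Every queried tree has size at most $n$, so a member of $\mathcal T_*$ that covers it has size at most $k$. The labels added by BACKTRACK therefore satisfy (2) by (A2).

Consider CERTIFY$(h)$. For each $c\in Y$, choose $p_c\in\mathcal T_*$ covering some $o(h)[c]$. Since $o(h)$ is inadmissible,
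$$c\text{ occurs in }p_c,\text{ and all other labels of }p_c\text{ occur in }h. \tag{$*$}$$
So the labels in $Y$ satisfy (2).

If line 8 is reached from line 5, then $h[c_*]\in L(\mathcal T_*)$. Hence $h$ is admissible. As it has no admissible proper generalization, $h\in\mathcal T_*$. If line 8 is reached with $|Z|=2$, Lemma 4 gives $h\equiv p^c$ for some $p\in\mathcal T_*$ and $c\in Z$. In both cases $|h|\le k$, and the labels of $h$ satisfy (2).

(3) The term trees in $R$, read from the oldest to the newest record, form a nondecreasing chain under $\preceq$. When CHECK deletes a record, $c_*$ is busy. The term tree recorded with $c_*$ is admissible by (A2), and hence so is the oldest one.

We next show termination. By (3), BACKTRACK$(t)$ finds at least the record that made $t$ current, so it enlarges $B$. This happens at most $mk$ times. By $(*)$, distinct labels in $Y$ have distinct $p_c$, because they do not occur in $h$. Thus $|Y|\le m$, and each call of CERTIFY halts. Since GENERALIZE halts under arbitrary answers, ADD halts.

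(4) This was shown in the proof of (2).

(5) The returned $g$ is either $T$, to which the claim in (1) applies, or a term tree that passed the test in line 6 of ADD. So it respects the earlier certificates, and Lemma 5 applies.

Let $(g,c)$ be a new certificate, and let $h$ be an earlier member of $H$. The labels of $h$ were in $B$, so $c$ does not occur in $h$. If $h$ covered $g[c]$, Lemma 1 would give $T\preceq g\preceq h$, contrary to legality. □

**Lemma 7:** All calls of ADD made by LEARN are legal, and each iteration of its while-loop increases $|H|$ by exactly one.

*Proof.* We show by induction that two further statements hold between iterations. Every deleted term tree is inadmissible, and no certificate of a member of $H$ is covered by another member of $H$.

A legal call adds a new element to $H$, since its result covers a tree outside $L(H)$. The size condition for legality holds for certificates by Lemma 6(4).

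Suppose that some $h\in H$ covers the counterexample $T$. Then $T\notin L(\mathcal T_*)$, so $h$ is inadmissible and has two certificates. After $h$ is deleted, both $h[c]$ and $h[c']$ lie in $L(\mathcal T_*)-L(H)$. Thus the first call in line 5 is legal. Its result covers $(h,c)$, and hence no other earlier certificate. So $h[c']$ is still uncovered, and the second call is legal. Its result covers $(h,c')$ and no other earlier certificate. By Lemma 6(5), both statements are preserved. One term tree was deleted and two were added.

Otherwise $T\in L(\mathcal T_*)-L(H)$, and the call in line 7 is legal. If the test in line 8 fails, we are done. If it succeeds, then $g$ lies under $(h,c)$. Hence $g\prec h$, and $h$ is inadmissible by Lemma 6(4). Since $g$ covers no other earlier certificate, $h[c']$ is uncovered once $h$ is deleted. So the call in line 10 is legal, and $(h,c')$ is the only earlier certificate that its result covers. Again both statements are preserved, with one deletion and two additions. □

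We can now prove the theorem.

*Proof of Theorem 1.* We first count the calls of ADD. The admissible results are members of $\mathcal T_*$ and are never deleted. They are therefore distinct, and there are at most $m$ of them.

An inadmissible result $h$ covers its own certificates without lying under them, so it is never returned again. For each certificate $(h,c)$ of such an $h$, take $p\in\mathcal T_*$ covering $h[c]$. By Lemma 4 and (A2), $p$ lies under $(h,c)$. By Lemma 5, different certificates give different $p$. So there are at most $m/2$ inadmissible results, and at most $3m/2$ calls in total.

Consequently LEARN halts, with $L(H)=L(\mathcal T_*)$. For each $h$ in the final $H$ we have $h[c_*]\in L(\mathcal T_*)$. Thus $h$ is admissible, and $h\in\mathcal T_*$. By Lemma 7, the number of iterations is $|H|\le m$. Hence at most $m+1$ *Equivalence* queries are made.

We divide the *Membership* queries into three groups.

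*Queries made while the current term tree is one that is later passed to BACKTRACK.* Let $t$ be such a term tree, and let $\rho$ be the number of records created for it, including the one that made it current. An execution of lines 5–7 of ADD with CHECK$(t)$ = yes creates one record of $t$ and uses at most two queries. CERTIFY uses at most four queries per record that it creates, apart from its final "no". We charge the "no" that triggers BACKTRACK to the first record. Thus at most $4\rho$ queries are made. By Lemma 6(3), BACKTRACK$(t)$ adds $\rho$ new labels to $B$. Over the whole run, this group contains at most $4mk$ queries.

*The remaining queries in lines 5–7 of ADD.* Each such execution uses at most two queries and extends $\alpha$. Its current term tree is never abandoned, so the value of $\alpha$ at its start is a proper prefix of all later values. Hence the number of these executions in one call is at most the final length of $\alpha$. By Lemmas 3(ii) and 6(4), this length is $O(k\log(2n/k))$. This group contains $O(mk\log(2n/k))$ queries.

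*Queries in calls of CERTIFY that return "yes".* Such a call has at most $|Y|+2$ rounds, each with at most $4k$ queries. By $(*)$, when the call ends, all labels of each $p_c$ with $c\in Y$ are in $B$. Later test labels lie outside $B$, so $p_c$ cannot play this role again. The sizes of the sets $Y$ therefore sum to at most $m$. This group contains $O(mk)$ queries.

Finally, GENERALIZE can be replayed in polynomial time. The covering tests take polynomial time by Proposition 1, and $H$, $B$, $R$ and $\mathit{Cert}$ have polynomial size. Hence the running time is polynomial in $m$ and $n$. □

## 4. Hardness Results on Learnability

In this section, we show that the assumption of an unused label cannot be dropped. At the end, we note that the number of queries in Theorem 1 has the best possible order for infinite $\Lambda$.

Let $\Lambda$ be finite, and fix $a\in\Lambda$. We use the existence of good low-density parity-check codes.

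**Lemma 8 (Gallager [8]; Sipser and Spielman [17]):** There are constants $0<\delta,\gamma<1$ and $\Delta$ such that, for infinitely many $\ell$, some linear code $\Gamma\subseteq\{0,1\}^\ell$ has the following properties. It has at least $2^{\gamma\ell}$ words, any two of them differ in at least $\delta\ell$ positions, and it is defined by at most $\ell$ parity checks on at most $\Delta$ positions each.

A term tree is *nontrivial* if it has at least two vertices. Its *degree* is the largest number of children of a vertex. A *context* $C$ is a tree with one or more distinguished non-root leaves, called *holes*. We write $C(X_1,\dots,X_j)$ for the result of identifying the holes with the roots of $X_1,\dots,X_j$. We also use the following notation, in which all occurrences of variables are distinct.

- $\ast$ consists of one variable. Its language is the set of nontrivial trees.
- $\mathbf 0$, $\mathbf 1$ and $\#$ consist of a root joined by edges labeled $a$ to one, two and five leaves, respectively.
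- $\langle t_1,\dots,t_d\rangle$ has a new root joined by edges labeled $a$ to the roots of $t_1,\dots,t_d$.
- ${\downarrow}t$ has a new root joined by a variable to the root of $t$. It covers $T$ if and only if $t$ covers the subtree of $T$ at some non-root vertex.
- $\mathrm{list}(t_1,\dots,t_d)=\langle t_1,\langle t_2,\dots\langle t_d,\mathbf 0\rangle\dots\rangle\rangle$.
- A *chain* has the form $\langle F_1,X_1,\langle F_2,X_2,\dots\langle F_d,X_d,Z\rangle\dots\rangle\rangle$. Its $i$-th *cell* has *flag* $F_i$ and *entry* $X_i$, and $Z$ is its *tail*.

First, we simulate a union by a single term tree. As in [13], one pattern slides along a fixed context.

**Lemma 9:** Let $Q=\{q_1,\dots,q_s\}$ be a nonempty set of nontrivial term trees of degree at most 4 and size at most $\sigma$. There are a term tree $t_Q$ and a context $C$ with one hole, both of size $O(s^3+s^2\sigma)$, such that the following hold for every nontrivial tree $X$.

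(i) If $X\in L(Q)$, then $C(X)\in L(t_Q)$.

(ii) If $X$ has degree at most 4 and $C(X)\in L(t_Q)$, then $X\in L(Q)$.

*Proof.* Put $\pi_j=j+2sj^2$ for $1\le j\le s$. The differences $\pi_j-\pi_i$ with $i\ne j$ are nonzero and pairwise distinct. Indeed, the residue of such a difference modulo $2s$ determines $j-i$. The difference then determines $j^2-i^2$, and hence $j+i$.

Let $P$ be the chain with cells numbered $0,\dots,\pi_s$, in which cell 0 has flag $\#$ and cell $\pi_j$ has entry $q_j$. All other flags and entries, and the tail, are $\ast$. Put $t_Q={\downarrow}P$.

Let $P'$ be the chain with cells numbered $-\pi_s,\dots,\pi_s$, defined as follows. Each cell $-\pi_i$ has flag $\#$. Cell 0 has the hole as its entry. For $i\ne j$, cell $\pi_j-\pi_i$ has entry $q_j[a]$. All other flags and entries, and the tail, are $\mathbf 0$. Put $C=\langle P'\rangle$.

When $P$ is placed at cell $-\pi_i$ of $C(X)$, the entry $q_i$ meets $X$, and every other $q_j$ meets $q_j[a]$. So $P$ covers the subtree at this cell if and only if $X\in L(q_i)$. This proves (i).

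If $X$ has degree at most 4, the only vertices of $C(X)$ with five children are the roots of the flags $\#$. Hence $P$ can match only at a cell $-\pi_i$. This proves (ii). □

Second, we show that a match passes little information between a subtree and the rest of the tree.

**Lemma 10:** For every term tree $h$, there is a family $\mathcal A_h$ of at most $2|h|+1$ sets of trees with the following property. If $D$ is a context and $h$ covers $D(X_1,\dots,X_j)$, then there are $A_1,\dots,A_j\in\mathcal A_h$ with $X_i\in A_i$ such that $h$ covers $D(X'_1,\dots,X'_j)$ whenever $X'_i\in A_i$ for all $i$.

*Proof.* Let $h_y$ be the subtree of $h$ at a vertex $y$. Let $\mathcal A_h$ consist of the set of all trees and the sets $L(h_y)$ and $L({\downarrow}h_y)$ for all $y$. Fix $\theta$ with $D(X_1,\dots,X_j)\equiv h\theta$, and let $w$ be the root of $X_i$.

If $w$ is a vertex $y$ of $h$, take $A_i=L(h_y)$. Otherwise $w$ lies in a bound tree, and it is neither the root nor the designated leaf of that tree. The designated leaf is identified with a vertex $y$ of $h$. If $y$ is a descendant of $w$, take $A_i=L({\downarrow}h_y)$. If not, let $A_i$ be the set of all trees.

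In each case $X_i\in A_i$. Moreover, $X_i$ can be changed into any member of $A_i$ by changing only the parts of bound trees that lie below $w$. These parts are disjoint for different holes, and the variables of $h$ are distinct. So all changes can be made simultaneously. □

Third, we encode pairs of codewords. Take $\Gamma$ from Lemma 8, and put $r=\lceil\sqrt\ell\,\rceil$. For $u\in\{0,1\}^\ell$, let $\hat u$ be the list of its bits, written as $\mathbf 0$ and $\mathbf 1$. Put $W(u,v)=\langle\hat u,\hat v\rangle$.

Let $K(u,v)=\langle J\rangle$, where $J$ is the chain whose three entries are
$$W(0^\ell,0^\ell),\qquad W(u,v),\qquad W(1^\ell,1^\ell),$$
and whose flags and tail are $\mathbf 0$. Let $G(u,v)$ be the list of $r$ copies of $K(u,v)$. A tree is *valid* if it equals $G(u,v)$ for some $u,v\in\Gamma$. Valid trees have degree 3. In what follows, constants may depend on $\Lambda$.

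**Lemma 11:**

(i) For each $z\in\{1,\dots,\ell\}^r$, there is a term tree $s_z$ of size $O(r\ell)$ that covers $G(u,v)$ if and only if $u$ and $v$ agree in the positions $z_1,\dots,z_r$.

(ii) There is a set $Q$ of $O(r\ell)$ term trees, of size $O(r\ell)$ and degree at most 4, such that $L(Q)$ is the set of nontrivial trees that are not valid.

*Proof.* (i) For a position $i$ and a bit $\beta$, let $y$ be the list of length $\ell$ with the bit $\beta$ in position $i$ and $\ast$ elsewhere. Put $w_{i,\beta}=\langle y,y\rangle$. It covers $W(u,v)$ if and only if $u_i=v_i=\beta$. Let
$$b_i={\downarrow}\langle\ast,w_{i,0},\langle\ast,w_{i,1},\ast\rangle\rangle .$$
The only vertices of $K(u,v)$ with three children are its three cells. So the chain in $b_i$ can match only at the first or second cell. It matches at the first exactly when $u_i=v_i=1$, and at the second exactly when $u_i=v_i=0$. Hence $s_z=\mathrm{list}(b_{z_1},\dots,b_{z_r})$ is as required.

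(ii) A *type* is a term tree of one of the following two kinds. In the first kind, the root has one, two or three children, joined to it by edges with arbitrary labels, and each child is a leaf or the root of a copy of $\ast$. In the second kind, the root is joined to four leaves by variables.

Since $\Lambda$ is finite, there are finitely many types. Their languages partition the set of nontrivial trees. Among the types are $\mathbf 0$, $\mathbf 1$, $\langle\ast\rangle$, $\langle\ast,\ast\rangle$ and $\langle\ast,\ast,\ast\rangle$.

The trees $G(u,v)$ are given by one expression with $O(r\ell)$ nodes, built from brackets, the constants $\mathbf 0$ and $\mathbf 1$, and $2r\ell$ bit positions. Each node prescribes one type, except that a bit position allows both $\mathbf 0$ and $\mathbf 1$.

For each node and each type not allowed there, put the following term tree into $Q$. Keep the brackets on the path to the node, put the disallowed type at the node, and put $\ast$ in all other arguments of these brackets. By considering a topmost node of wrong type, we see that these term trees cover exactly the nontrivial trees that do not arise from the expression by filling in bits.

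A tree that does arise in this way is valid if and only if its $r$ blocks carry the same bits and the two words in its first block satisfy the parity checks. These are $O(r\ell)$ constraints, each on a bounded number of bits. For each constraint and each assignment violating it, add to $Q$ the expression with these bits filled in and with $\ast$ in the other bit positions. The added term trees cover all remaining invalid trees and no valid tree. □

By Lemmas 8–11, we obtain the following theorem.

**Theorem 2:** Let $\Lambda$ be any nonempty finite alphabet. There is an $\varepsilon>0$ such that the following holds for infinitely many $k$. Suppose that an algorithm exactly identifies all sets of two term trees of size at most $k$, using *Equivalence*, *Membership* and *Subset* queries. Then, for some such target and some choice of answers, it makes at least $2^{\varepsilon k^{1/10}}$ queries or presents a hypothesis with at least $2^{\varepsilon k^{1/10}}$ term trees. This happens before any *Equivalence* query has returned a counterexample of size greater than $k$.

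In particular, unions of two term tree languages over $\Lambda$ are not learnable in polynomial time from *Equivalence*, *Membership* and *Restricted Subset* queries.

*Proof.* Apply Lemma 9 to the set $Q$ of Lemma 11. Define
$$E(u,v)=C(G(u,v)),\qquad \mathcal T_z=\{t_Q,\;C(s_z)\}\quad\bigl(z\in\{1,\dots,\ell\}^r\bigr).$$
All these term trees have size $O((r\ell)^3)$, which is at most $k=\ell^5$ for large $\ell$.

Every tree covered by $C(s_z)$ has the form $C(X)$ with $X\in L(s_z)$. If $X$ is not valid, then $t_Q$ covers $C(X)$. If $X$ is valid, it does not. Hence $L(\mathcal T_z)$ is the disjoint union of $L(t_Q)$ and
$$\{E(u,v)\mid u,v\in\Gamma\text{ agree in the positions }z_1,\dots,z_r\}.$$
Put $L_0=L(t_Q)\cup\{E(u,u)\mid u\in\Gamma\}$. Then $L_0\subseteq L(\mathcal T_z)$ for every $z$. By the distance of $\Gamma$, a tree outside $L_0$ belongs to $L(\mathcal T_z)$ for at most a fraction $1/M_1$ of all $z$, where $M_1=(1-\delta)^{-r}$.

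Put $M_2=|\Gamma|/(2k+1)^{2r}$. We claim that every set $S$ of fewer than $M_2$ term trees either misses some $E(u,u)$ with $u\in\Gamma$, or covers some $E(u,v)$ with distinct $u,v\in\Gamma$.

Write $E(u,v)=D(\hat u,\hat v,\dots,\hat u,\hat v)$, where $D$ is a fixed context with $2r$ holes. Suppose that $S$ covers every $E(u,u)$. For each $u\in\Gamma$, choose $h\in S$ covering $E(u,u)$, together with sets $A_1,\dots,A_{2r}$ from Lemma 10. Since $|h|\le k$, there are at most $|S|(2k+1)^{2r}<|\Gamma|$ possible choices. So two distinct codewords $u,v$ receive the same choice. By Lemma 10, the corresponding $h$ covers $E(u,v)$. This proves the claim.

Now an adversary answers *Membership* and *Subset* queries as if the target language were $L_0$. To an *Equivalence* query with fewer than $M_2$ term trees, it returns the counterexample given by the claim, which has size at most $k$. Each answer is correct for $\mathcal T_z$ provided that at most one specified tree outside $L_0$ is absent from $L(\mathcal T_z)$. So each answer excludes at most a fraction $1/M_1$ of all $z$.

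Let $M=\lfloor\min\{M_1,M_2\}\rfloor-1$. The adversary continues until $M$ queries have been made, a hypothesis with at least $M$ term trees appears, or the algorithm halts. An output with fewer than $M$ term trees is treated as one more *Equivalence* query. At most $M$ answers are given, so all of them are correct for some $\mathcal T_z$. In particular, such an output would be wrong for that target. Therefore one of the first two events occurs.

Finally, $M_1=2^{\Omega(\sqrt\ell)}$ and $M_2\ge2^{\gamma\ell-O(\sqrt\ell\log\ell)}$. Thus $M=2^{\Omega(k^{1/10})}$. □

We close with the lower bound for infinite alphabets, which is a routine use of the Vapnik–Chervonenkis dimension. Maass and Turán [10] proved that learning a class that shatters $d$ points takes $\Omega(d)$ *Membership* and *Equivalence* queries, even with arbitrary hypotheses.

**Proposition 2:** Let $\Lambda$ be infinite and $8\le k\le n$. Any algorithm that exactly identifies all sets of $m$ term trees of size at most $k$ from *Membership* and *Equivalence* queries can be forced to make $\Omega(mk\log(2n/k))$ queries while all counterexamples have size at most $n$.

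*Proof.* We write paths as words. Put $\lambda=\lfloor k/4\rfloor$ and $b=\lfloor\log(2n/k)\rfloor$. Take distinct labels $a$ and $a_{i,j,\beta}$, for $1\le i\le m$, $1\le j\le\lambda$ and $\beta\in\{0,1\}^b$. For any choice of words $\beta(i,j)$, consider the target consisting of the paths
$$x_0\,a_{i,1,\beta(i,1)}\,x_1\cdots a_{i,\lambda,\beta(i,\lambda)}\,x_\lambda\qquad(1\le i\le m).$$
Each has size $2\lambda+2\le k$.

For $1\le l\le b$, let $X_{i,j,l}=a\,w_1\,a\cdots a\,w_\lambda\,a$. Here $w_j$ lists the labels $a_{i,j,\beta}$ with $\beta_l=1$, and $w_{j'}$ for $j'\ne j$ lists all labels $a_{i,j',\beta}$. The size of this path is at most $\lambda2^b+\lambda+2\le n$. It is in the target language if and only if the $l$-th bit of $\beta(i,j)$ is 1.

So these $m\lambda b$ trees are shattered. Returning one of them as a counterexample for as long as possible, we obtain the bound from [10]. □

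## 5. Conclusion

We have shown that finite unions of linear term tree languages are exactly learnable with $m+1$ *Equivalence* queries and $O(mk\log(2n/k))$ *Membership* queries whenever the target leaves one edge label unused. Neither a subset oracle nor an infinite alphabet is needed. If the target may use every label of a finite alphabet, polynomial time learning fails already for two term trees, even with *Restricted Subset* queries. Table 1 compares these results with [11].

**Table 1** Exact learning of unions of $m$ linear term trees.

| Assumption on the labels | Matsumoto et al. [11] | This paper |
|---|---|---|
| $\Lambda$ infinite | $m+1$ *Equivalence*, $2mn^2$ *Restricted Subset* | $m+1$ *Equivalence*, $O(mk\log(2n/k))$ *Membership* |
| $\Lambda$ finite, one unknown label unused | No algorithm stated | The same bounds, independent of $\Lambda$ |
| $\Lambda$ finite, no assumption | Hard when *Equivalence* queries give no counterexamples | Hard with counterexamples, already for $m=2$ |

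Theorem 2 concerns hypotheses that are finite sets of linear term trees, and we have not tried to optimize its exponent. We leave open whether a richer hypothesis class helps over finite alphabets, and whether Theorem 1 extends to term trees with repeated variables.

## References

[1] T.R. Amoth, P. Cull, and P. Tadepalli, "Exact learning of tree patterns from queries and counterexamples," Proc. COLT-98, pp.175–186, 1998.

[2] D. Angluin, "Queries and concept learning," Mach. Learn., vol.2, pp.319–342, 1988.

[3] D. Angluin and M. Kharitonov, "When won't membership queries help?," J. Comput. Syst. Sci., vol.50, pp.336–355, 1995.

[4] H. Arimura, H. Ishizaka, and T. Shinohara, "Learning unions of tree patterns using queries," Proc. ALT-95, 1995; journal version in Theor. Comput. Sci., vol.185, pp.47–62, 1997.

[5] H. Arimura, H. Sakamoto, and S. Arikawa, "Efficient learning of semi-structured data from queries," Proc. ALT-2001, LNAI 2225, pp.315–331, 2001.

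[6] D.-Z. Du and F.K. Hwang, Combinatorial Group Testing and Its Applications, 2nd ed., World Scientific, 2000.

[7] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," SIAM J. Comput., vol.23, pp.1001–1018, 1994.

[8] R.G. Gallager, Low-Density Parity-Check Codes, MIT Press, 1963.

[9] E. Kushilevitz and N. Nisan, Communication Complexity, Cambridge University Press, 1997.

[10] W. Maass and G. Turán, "Lower bound methods and separation results for on-line learning models," Mach. Learn., vol.9, pp.107–145, 1992.

[11] S. Matsumoto, T. Shoudai, T. Uchida, T. Miyahara, and Y. Suzuki, "Learning of finite unions of tree patterns with internal structured variables from queries," IEICE Trans. Inf. & Syst., vol.E91-D, no.2, pp.222–230, 2008.

[12] S. Matsumoto, T. Uchida, T. Shoudai, Y. Suzuki, and T. Miyahara, "An efficient learning algorithm for regular pattern languages using one positive example and a linear number of membership queries," IEICE Trans. Inf. & Syst., vol.E103-D, no.3, 2020.

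[13] G. Miklau and D. Suciu, "Containment and equivalence for a fragment of XPath," J. ACM, vol.51, no.1, pp.2–45, 2004.

[14] G.L. Miller and J.H. Reif, "Parallel tree contraction and its application," Proc. FOCS-85, pp.478–489, 1985.

[15] S.M. Mousawi, P. San Pietro, and S. Zilles, "Learning shuffle ideals with membership queries and contrastive examples," arXiv:2609.32820, 2026.

[16] R. Okada, S. Matsumoto, T. Uchida, Y. Suzuki, and T. Shoudai, "Exact learning of finite unions of graph patterns from queries," Proc. ALT-2007, Springer-Verlag, 2007.

[17] M. Sipser and D.A. Spielman, "Expander codes," IEEE Trans. Inf. Theory, vol.42, no.6, pp.1710–1722, 1996.

[18] Y. Suzuki, K. Inomae, T. Shoudai, T. Miyahara, and T. Uchida, "A polynomial time matching algorithm of structured ordered tree patterns for data mining from semistructured data," Proc. ILP-02, LNAI 2583, pp.270–284, 2002.
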